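# A SHORT PROOF OF LI'S LOWER BOUND FOR HONEST CONFIDENCE REGIONS

Claude

*Autonomous unpublished manuscript*

For regression with independent normal errors of known variance, Li (1989) showed that a confidence ball which is honest over all mean vectors cannot have a normalized radius shrinking faster than $n^{-1/4}$. We prove his theorem, with its exact probability bound and for every confidence level, from the triangle inequality, one variance computation and Fubini's theorem. We also give a short finite sample proof that his Stein-type region is honest, and that it attains the rate whenever the underlying nonrandom, nonidentity linear smoother does.

*Key words and phrases.* Confidence ball, Ghosh–Pratt identity, honesty, nonparametric regression, Stein's unbiased risk estimate.

**1. Introduction.** A confidence region for a regression function is called honest if its coverage guarantee is uniform over the functions considered possible. When no bound on smoothness is known, this requirement limits how small the region can be, even if the true function happens to be very smooth. The basic result of this kind is due to Li (1989), and our purpose is to simplify its proof.

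The observations are

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the sites $x_i$ are distinct and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$ known. If $f$ is only assumed to be, say, twice continuously differentiable, then $\mu_n=(f(x_1),\dots,f(x_n))'$ can be any point of $R^n$. So the problem is one about a normal mean. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. We study regions

$$\{\mu\in R^n:\ \|\hat\mu_n-\mu\|_n\le s_n\}, \tag{1.2}$$

whose center $\hat\mu_n$ and radius $s_n$ are measurable functions of $\mathbf y=(y_1,\dots,y_n)'$.

Li's main theorem says that if (1.2) is asymptotically honest over $R^n$ at level $1-\alpha$, then, whatever the true mean, its radius is of smaller order than $n^{-1/4}$ with limiting probability at most $\alpha$. Section 2 proves this. The idea is to look only at distances from the true mean. For each $t$ small compared with $n^{-1/4}$, honesty forces the region to meet the sphere of radius $t$ about the true mean with probability nearly $1-\alpha$ or more. A much smaller ball can meet only a small fraction of these spheres. Averaging over $t$ gives the theorem.

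Section 3 treats the other half of Li's paper, the attainment of the rate by Stein estimates. There we obtain an explicit constant valid for every $n$, and we find that his three trace and eigenvalue conditions on the smoother can be dropped. Errors are normal throughout, so we do not address the extension to other error laws in his Remark 3.1.

We end this section with earlier work. Li argued by contradiction with a normal prior. He compared the prior marginal with the true law through the Neyman–Pearson lemma, the central limit theorem and Pólya's theorem. He then computed the posterior and used its symmetry and unimodality to show that no center can be accurate enough. Baraud (2004, Theorem 3.1) derived a finite sample bound from minimax rates for testing and estimation, under a restriction that forces $2\alpha<1-e^{-1/36}$. Robins and van der Vaart (2006, Section 6) and Cai and Low (2006, Theorems 1 and 3) turn the region into a test. This route is short, but it uses coverage under both hypotheses and so yields $2\alpha$ in place of $\alpha$; see (14) of Cai and Low. It therefore does not give Li's theorem, and it says nothing when $\alpha\ge1/2$.

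Our proof is closest to that of Cai and Low, and its two ingredients are classical. The mixture over sign vectors and its second moment are standard in minimax testing [Ingster (1993)] and appear in Lemma 2 of Cai and Low. Writing an expected length as an integral of coverage probabilities is the device of Ghosh (1961) and Pratt (1961). What we add is to apply that device to the distance from the true mean. This recovers $\alpha$ with no more computation than the testing argument needs. We have not seen the combination elsewhere.

**2. The lower bound.** Let $P_\mu$ and $E_\mu$ refer to $\mathbf y\sim N(\mu,\sigma^2I_n)$, and let

$$\alpha_n=\sup_{\mu\in R^n}P_\mu\{\|\hat\mu_n-\mu\|_n>s_n\}$$

be the largest probability of noncoverage. Asymptotic honesty at level $1-\alpha$ means that

$$\limsup_{n\to\infty}\alpha_n\le\alpha. \tag{2.1}$$

THEOREM 2.1 [Li (1989), Theorem 2.1]. *If* (2.1) *holds, then for all sequences $\mu_n^*\in R^n$ and $c_n>0$ with $c_n\to0$,*

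$$\limsup_{n\to\infty}P_{\mu_n^*}\{s_n\le c_nn^{-1/4}\}\le\alpha. \tag{2.2}$$

REMARK 2.1. The bound $\alpha$ cannot be lowered. Choose $a$ with $P\{|\varepsilon_1|\le a\}=\alpha$. If $y_1$ is within $a$ of the first coordinate of $\mu_n^*$, report the center $\mu_n^*$ and radius $0$. Otherwise report the center $\mathbf y$ and radius $2\sigma$. The first case has probability at most $\alpha$ under every mean, so $\alpha_n\le\alpha+P\{\|\varepsilon\|_n>2\sigma\}\to\alpha$. Yet $P_{\mu_n^*}\{s_n=0\}=\alpha$.

We now prove the theorem. By translating and rescaling, we may take $\mu_n^*=0$ and $\sigma=1$. We may also take $s_n\ge0$, since passing to the positive part does not increase $\alpha_n$ or change the event in (2.2). Fix $n$ and $b>0$, and for $0\le t\le b$ put

$$B_t=\big\{\,\big|\,\|\hat\mu_n\|_n-t\,\big|>s_n\big\}.$$

1. Each of the $2^n$ vectors $\mu=(\pm t,\dots,\pm t)'$ has $\|\mu\|_n=t$. By the triangle inequality, the region misses all of them on $B_t$, so $P_\mu(B_t)\le\alpha_n$ for each. Averaging over the signs gives
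$$E_0(L_t1_{B_t})\le\alpha_n,\qquad\text{where } L_t=\prod_{i=1}^ne^{-t^2/2}\cosh(ty_i)$$
is the average of the likelihood ratios $dP_\mu/dP_0$.

2. We have $E_0L_t=1$ and $E_0L_t^2\le e^{nt^4/2}$ (Section 2.1). By the Cauchy–Schwarz inequality,
$$P_0(B_t)\le E_0(L_t1_{B_t})+E_0|L_t-1|\le\alpha_n+(e^{nb^4/2}-1)^{1/2}.$$

3. For fixed $\mathbf y$, the values of $t$ for which $B_t$ fails lie in an interval of length $2s_n$. Hence $b^{-1}\int_0^b1_{B_t}\,dt\ge(1-2s_n/b)_+$, and Fubini's theorem gives
$$E_0(1-2s_n/b)_+\le\alpha_n+(e^{nb^4/2}-1)^{1/2}. \tag{2.3}$$

4. Take $b=c_n^{1/2}n^{-1/4}$. On the event in (2.2) we have $2s_n/b\le2c_n^{1/2}$, so
$$(1-2c_n^{1/2})\,P_0\{s_n\le c_nn^{-1/4}\}\le\alpha_n+(e^{c_n^2/2}-1)^{1/2}. \tag{2.4}$$
Letting $n\to\infty$ proves (2.2). □

2.1. *The moments in Step* 2. For standard normal $Z$ we have $E\cosh(uZ)=e^{u^2/2}$, which gives $E_0L_t=1$. Since $\cosh^2x=(1+\cosh2x)/2$ and $\cosh x\le e^{x^2/2}$, independence gives

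$$E_0L_t^2=\Big(e^{-t^2}\,\frac{1+e^{2t^2}}2\Big)^n=(\cosh t^2)^n\le e^{nt^4/2}.$$

2.2. *The role of Step* 3. The testing argument uses just two radii. If $t>2r$, then $\{s_n\le r\}\subset B_0\cup B_t$, and Step 2 applied to both events leads to $2\alpha$. Step 3 uses all the radii together. On the event that the ball is small, $B_t$ occurs for nearly all $t$, so $\alpha$ is paid only once. This is what replaces the posterior calculation in Li's proof.

The factor matters for Li's warning about adaptive procedures. Suppose that $n^{1/4}s_n\to0$ in probability along some sequence of means. Choosing $c_n\to0$ slowly enough in (2.4) gives $\alpha_n\to1$, so the minimum coverage tends to $0$. A bound with $2\alpha$ would show only that it is asymptotically at most $1/2$.

**3. Attaining the rate with Stein estimates.** Let $M_n\ne I_n$ be a nonrandom $n\times n$ matrix, regarded as a linear smoother, and put $A_n=I_n-M_n$. Following Li (1985, 1989), define

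$$\tilde\mu_n=\mathbf y-\frac{\sigma^2\operatorname{tr}A_n}{\|A_n\mathbf y\|^2}A_n\mathbf y,\qquad \mathrm{SURE}_n=\sigma^2-\frac{\sigma^4(\operatorname{tr}A_n)^2}{n\|A_n\mathbf y\|^2}. \tag{3.1}$$

Since $A_n\ne0$, both are defined with probability one. The next result is proved in the Appendix.

THEOREM 3.1. *Let $0<\alpha<1$ and $c(\alpha)=125\sigma^2\alpha^{-5/2}$. For every $n$, every nonrandom $M_n\neq I_n$ and every $\mu\in R^n$, the following two inequalities hold together with $P_\mu$-probability at least $1-\alpha$:*

$$\big|\mathrm{SURE}_n-\|\tilde\mu_n-\mu\|_n^2\big|<c(\alpha)n^{-1/2}, \tag{3.2}$$

$$\|\tilde\mu_n-\mu\|_n^2\le\|M_n\mathbf y-\mu\|_n^2+150\sigma^2\alpha^{-3}n^{-1}. \tag{3.3}$$

REMARK 3.1. Inequality (3.2) contains Theorem 3.1 of Li (1989), which is asymptotic and leaves $c(\alpha)$ unspecified. Inequality (3.3) takes the place of his appeal to Li and Hwang (1984), who compared Stein estimates with the associated linear estimates under conditions on $M_n$. Our constants are crude and are not meant for numerical use.

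THEOREM 3.2. *In model* (1.1), *let $M_n\ne I_n$ be any sequence of nonrandom matrices. The region* (1.2) *with center $\tilde\mu_n$ and $s_n^2=(\mathrm{SURE}_n+c(\alpha)n^{-1/2})_+$ covers $\mu_n$ with probability at least $1-\alpha$, for every $n$ and every $f$. If $\|M_n\mathbf y-\mu_n\|_n^2=O_p(n^{-1/2})$, then $s_n=O_p(n^{-1/4})$.*

PROOF. Coverage follows from (3.2). For any $\beta\in(0,1)$, Theorem 3.1 with $\beta$ in place of $\alpha$ shows that, with probability at least $1-\beta$,

$$s_n^2\le\|M_n\mathbf y-\mu_n\|_n^2+\big(c(\alpha)+c(\beta)+150\sigma^2\beta^{-3}\big)n^{-1/2}.$$

This gives the rate. □

## APPENDIX

PROOF OF THEOREM 3.1. Rescale so that $\sigma=1$, write $A=A_n$ and $\mathbf y=\mu+\varepsilon$, and put

$$v=A\mathbf y,\qquad T=\operatorname{tr}A,\qquad U=\langle\varepsilon,v\rangle-T,\qquad Q=E\|v\|^2=\|A\mu\|^2+\operatorname{tr}AA'>0.$$

Then $\tilde\mu_n-\mu=\varepsilon-Tv/\|v\|^2$. Expanding the square, as Li does, gives

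$$\|\tilde\mu_n-\mu\|^2-n\,\mathrm{SURE}_n=\|\varepsilon\|^2-n-\frac{2TU}{\|v\|^2}. \tag{A.1}$$

The vectors $\tilde\mu_n-\mu$ and $M_n\mathbf y-\mu=\varepsilon-v$ have the same component orthogonal to $v$, and the component of the first along $v$ has length $|U|/\|v\|$. Therefore

$$\|\tilde\mu_n-\mu\|^2\le\|M_n\mathbf y-\mu\|^2+\frac{U^2}{\|v\|^2}. \tag{A.2}$$

We bound $T$, $U$ and $v$ in terms of $Q$. The Cauchy–Schwarz inequality gives $T^2\le n\operatorname{tr}AA'\le nQ$. Next, $U$ is the sum of the uncorrelated centered variables $\langle\varepsilon,A\mu\rangle$ and $\varepsilon'A\varepsilon-T$. With $S=(A+A')/2$, we have $\operatorname{tr}S^2\le\operatorname{tr}AA'$, so

$$EU^2=\|A\mu\|^2+2\operatorname{tr}S^2\le2Q.$$

For $v$ we use

$$P\{\|v\|^2\le Q/k\}\le(e/k)^{1/2},\qquad k>0. \tag{A.3}$$

Up to the constant, this is a special case of an inequality of Carbery and Wright (2001). The standard Laplace transform method proves it directly. In an orthonormal eigenbasis of $AA'$, the coordinates $v_i$ are independent normal variables, with means $m_i$ and variances $w_i\ge0$, say, and $\sum(m_i^2+w_i)=Q$. For $\lambda>0$, the inequality $e^{-x}\le(1+x)^{-1}$, $x\ge0$, gives

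$$Ee^{-\lambda v_i^2/2}=(1+\lambda w_i)^{-1/2}\exp\Big\{-\frac{\lambda m_i^2}{2(1+\lambda w_i)}\Big\}\le\big(1+\lambda(w_i+m_i^2)\big)^{-1/2}.$$

Multiplying over $i$ gives $Ee^{-\lambda\|v\|^2/2}\le(1+\lambda Q)^{-1/2}$. Markov's inequality with $\lambda=k/Q$ now yields (A.3).

Take $a=(6/\alpha)^{1/2}$ and $k=9e/\alpha^2$. By Chebyshev's inequality and (A.3), each of

$$\big|\|\varepsilon\|^2-n\big|\le an^{1/2},\qquad |U|\le aQ^{1/2},\qquad \|v\|^2>Q/k$$

fails with probability at most $\alpha/3$. When all three hold, the right side of (A.1) is at most

$$a(1+2k)n^{1/2}\le\sqrt6\,(1+18e)\,\alpha^{-5/2}n^{1/2}<125\,\alpha^{-5/2}n^{1/2}$$

in absolute value, and the last term of (A.2) is at most $a^2k=54e\,\alpha^{-3}<150\,\alpha^{-3}$. Dividing by $n$ gives (3.2) and (3.3). □

## REFERENCES

BARAUD, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32** 528–551.

CAI, T. T. and LOW, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

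CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $R^n$. *Math. Res. Lett.* **8** 233–248.

GHOSH, J. K. (1961). On the relation among shortest confidence intervals of different types. *Calcutta Statist. Assoc. Bull.* **10** 147–152.

INGSTER, YU. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

LI, K.-C. (1985). From Stein's unbiased risk estimates to the method of generalized cross-validation. *Ann. Statist.* **13** 1352–1377.

LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

LI, K.-C. and HWANG, J. T. (1984). The data smoothing aspect of Stein estimates. *Ann. Statist.* **12** 887–897.

PRATT, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* **56** 549–567.

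ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.
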